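# How Many Malicious Clients Can an MDS Picture Withstand? Local Minima of Planar Raw Stress Have Breakdown Point One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The anomaly detector DPAD of Le *et al.* maps noisy model updates to the plane by multidimensional scaling (MDS) and keeps the largest density cluster. The map is computed from all uploads, so malicious clients help to draw the picture in which they are judged. We ask how many of them the picture can withstand. For classical MDS, three clients can hide an arbitrarily large update. For least-squares (raw stress) MDS, we determine the exact planar threshold. Suppose that the honest uploads have diameter at most $D$ and that the malicious fraction is $\alpha<1/2$. Then, at *every local minimum*, the honest uploads stay within $K(\alpha)D$ of one of them, and uploads far from them stay far. For every rational $\alpha>1/2$, there is a local minimum that tears identical honest uploads arbitrarily far apart. The constant $K(\alpha)$ is independent of the number of clients and of the model dimension. It is $2(1+\alpha)/(1-3\alpha)$ for $\alpha<1/3$, and our bound on it is very large beyond that range. For pictures in $\mathbb R^k$, the threshold is $0$ when $k=1$ and $1-\Theta(1/k)$ as $k$ grows. As a consequence, DPAD has a worst-case error bound when it uses a local minimum of raw stress and a large enough clustering radius.

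***Index Terms*—** Poisoning attacks, federated learning, multidimensional scaling, breakdown point, local minima.

## I. Introduction

In federated learning (FL) with an untrusted server, clients add Gaussian noise to their updates, and the server must find poisoned updates among the noisy ones. Le *et al.* [1] propose the detector DPAD for this task. It embeds the uploads in the plane by MDS, runs DBSCAN [2] on the resulting picture, and averages the largest cluster. They assume an honest majority and test three fixed attacks.

Clustering is only as reliable as the picture, and the picture depends on the malicious uploads. An attacker can spend some clients on decoys whose only purpose is to distort it. The decoys may succeed by *hiding* a distant upload among the honest ones. They may also succeed by *tearing* the honest cluster into pieces. This leads to our question: **what fraction of malicious clients does it take to hide or to tear?**

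The variant of MDS is not specified in [1], and we study both standard ones. Classical MDS fails at once. Least-squares MDS presents two difficulties.

1) *The decoys are unbounded.* A decoy at distance $L$ can exert a force of order $L$ on every honest point. A useful bound must not depend on $L$, so perturbation theory around an accurate embedding does not apply.

2) *The objective is not convex.* Solvers use local search, and nonglobal minima exist. A guarantee for the global minimum would say little about the picture that the server obtains.

We handle both through the second-order optimality condition. It limits the size of each decoy relative to its distance *in the picture*, and this ratio determines whether the decoys can hold two honest points apart. Table I summarizes the results.

**TABLE I. Breakdown point of a picture in $\mathbb R^k$**

| Picture | Breakdown point |
|---|---|
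| Classical MDS, $k=2$ | $0$ |
| Raw stress, all stationary points, any $k$ | $0$ |
| Raw stress, all local minima, $k=1$ | $0$ |
| **Raw stress, all local minima, $k=2$** | **exactly $1/2$** |
| Raw stress, all local minima, $k\ge3$ | between $\frac{k-1}{k+1}$ and $\frac{k+1}{k+2}$ |

Our contributions are the following.

- We prove that every local minimum of planar raw stress withstands any malicious minority. The plane is therefore the smallest dimension in which an honest majority is enough.
- We construct attacks showing that the planar threshold is exact. They also show that, in dimension $k$, the honest fraction required is of order $1/k$.
- We bound the error of DPAD against arbitrary malicious uploads, given an honest majority, a local minimum and a large enough clustering radius.

Section II reviews related work, and Section III gives preliminaries. Section IV formulates the problem. Section V describes the detector and the attacks, Section VI analyzes them, and Section VII concludes. The longer proofs are in the Appendix.

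## II. Related Work

**Robust MDS:** Least-squares MDS is generally regarded as fragile, because a few corrupted *dissimilarities* can ruin it [3]. Existing remedies change the loss, or detect and remove the bad entries [4], [5], [6]. Deng and Wang [7] prove recovery when the corrupted entries are sufficiently sparse. Our adversary corrupts whole *points*, and we leave the loss unchanged. We ask only that the honest cluster survive, not that its internal shape be recovered.

**MDS under noise:** Arias-Castro and Vishwanath [8] give perturbation bounds for stress minimization near a realizable configuration. Peterfreund and Gavish [9] analyze classical MDS under high-dimensional noise. Damrich and Kobak [10] compare metric and non-metric MDS in that setting. These works do not treat adversarial points at unbounded distances.

**Local minima:** De Leeuw [11] showed that stress is differentiable at its local minima. Trosset and Mathar [12] established the existence of nonglobal minima. Summing a second-order condition over many test directions is a familiar tool in the study of benign landscapes [13]. Our splitting of the Hessian into a stress part and a stiffness part comes from rigidity theory [14]. We know of no earlier positive breakdown point, in the sense of [15], for the local minima of raw stress.

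**Attacks on detectors:** The fact that injected data can steer principal components is known [16]. Our attack on classical MDS is a simple instance of that idea and is included for comparison.

## III. Preliminaries

**Multidimensional Scaling:** Given uploads $x_1,\dots,x_n\in\mathbb R^p$, put $\delta_{il}=\|x_i-x_l\|$. A *picture* is a tuple $y_1,\dots,y_n\in\mathbb R^k$, and we write $d_{il}=\|y_i-y_l\|$. *Classical MDS* projects the uploads onto their top $k$ principal components. *Least-squares MDS* [17] minimizes the raw stress

$$S(y)=\frac1{n^2}\sum_{i<l}(d_{il}-\delta_{il})^2 .$$

A *stationary point* is a picture at which $S$ is differentiable and has zero gradient.

**DBSCAN:** The parameters are a radius $eps$ and an integer $m'$. A point is a *core point* if at least $m'$ points, itself included, lie within distance $eps$ of it. A cluster consists of a maximal set of core points connected by steps of length at most $eps$, together with the non-core points assigned to it. Each of these lies within $eps$ of one of its core points.

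## IV. Problem Formulation

**System Model:** The server receives $n$ uploads, computes a picture, and averages the uploads in the largest DBSCAN cluster.

**Threat Model:** The clients form an honest set $H$ and a malicious set $M$. Write $f=|M|$, $\alpha=f/n$ and $h=1-\alpha$. Malicious clients see everything and upload arbitrary vectors. The local minimum that the server reaches may also be chosen adversarially.

**Assumptions:** The honest uploads have diameter at most $D$. Theorems 1–3 use this only through

$$\delta_{ij}\le D,\qquad |\delta_{il}-\delta_{jl}|\le D\qquad(i,j\in H,\ 1\le l\le n).$$

They therefore hold for any metric. For $l\in M$, let $\delta_l=\min_{i\in H}\delta_{il}$.

**Goals:** We want a constant $K$ and an honest client $o$ with the following two properties.

1) *No tearing:* $d_{io}\le KD$ for all $i\in H$.

2) *No hiding:* $\delta_l\le K(d_{lo}+D)$ for all $l\in M$.

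*Definition 1:* The *breakdown point* of a class of pictures is the supremum of the $\alpha_0$ for which a single $K$ achieves both goals. The constant must work for all $n$ and $p$, all inputs with $\alpha\le\alpha_0$, and all pictures in the class.

## V. Design of the Detector and the Attacks

### A. The Detector

We analyze the following version of DPAD. The constant $K(\alpha)\ge2$ is the planar radius constant given in Theorems 1 and 2.

**Algorithm 1** DPAD with raw stress

1. Compute any local minimum $y$ of $S$ in the plane.
2. Run DBSCAN on $y$ with $eps\ge2K(\alpha)D$ and $m'\le n-f$.
3. Return the mean of the uploads in the largest cluster.

### B. The Decoy Attack

Let $p\ge3$, and let $x_o$ be an honest upload. Three malicious clients upload

$$x_o+\Lambda e_1,\qquad x_o+\Lambda e_2,\qquad x_o+Le_3 .$$

The first two are decoys, with $\Lambda$ very large. The third carries the poison.

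### C. The Splitting Attack

Let $k\ge2$ and $\alpha>1/2$. Suppose that $|H|$ is even and that $k$ divides $f$. In $\mathbb R^k$, put

$$z_j=e_j-\tfrac1k\mathbf 1,\qquad c_\pm=\pm\tfrac1k\mathbf 1,\qquad t=\frac{\alpha-h}{\alpha^2}.$$

The malicious clients form $k$ equal groups, and group $j$ uploads $tz_j$. All honest clients upload the same point of the line $\mathbb R\mathbf 1$, at distance $1/\alpha$ from every $tz_j$. Such a point exists because $\|tz_j\|<1/\alpha$.

In the *split picture*, group $j$ is placed at $z_j$. Half of the honest clients are placed at $c_+$ and half at $c_-$. For $k=2$ this picture is a square, with the honest clients at two opposite corners.

## VI. Theoretical Analysis

### A. Breakdown Analysis

For $k\ge2$, put $\kappa=k/(k-1)$.

*Theorem 1:* Let $k\ge2$ and $\alpha<\frac{k-1}{k+1}$. At every local minimum of $S$ in $\mathbb R^k$, there is $o\in H$ such that

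$$d_{io}\le\frac{2(k-1)(1+\alpha)}{k-1-(k+1)\alpha}\,D\qquad\text{for all }i\in H.$$

In the plane, Theorem 1 covers $\alpha<1/3$. At the malicious fraction of 30% used in the experiments of [1], the radius is $26D$. Our main result extends the planar range to every minority.

*Theorem 2:* Let $k=2$ and $\alpha<1/2$, and put $\gamma=(1-2\alpha)/3$. At every local minimum of $S$, there is $o\in H$ such that

$$d_{io}\le\frac2\gamma\Big(\frac{17}{\gamma^2}\Big)^{\lceil2/\gamma\rceil}D\qquad\text{for all }i\in H .$$

More than half of the honest clients lie within $2D/\gamma$ of $y_o$. In particular, if the honest uploads are identical, then their images coincide.

*Theorem 3:* Let $k\ge2$. Suppose that, at a local minimum, all honest points lie within distance $\rho$ of $y_o$. Then

$$\delta_l\le\frac{\kappa}{h}\,(d_{lo}+\rho)\qquad\text{for all }l\in M .$$

*Theorem 4:*

(a) Under the decoy attack with any fixed $L$, planar classical MDS places the third malicious client at a distance from $y_o$ that tends to $0$ as $\Lambda\to\infty$.

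(b) Suppose that an even number of honest clients upload one point, and that $f\ge1$ malicious clients upload another point at distance $L$. For every $k$, there is a stationary point with two honest clients at distance $2\alpha L$. For $k=1$, it is a local minimum.

(c) The split picture is a local minimum if $h<1/2$ and $4h^2-(k+2)h+1>0$. These conditions hold for all $h<1/2$ when $k=2$, and for all $h\le1/(k+2)$ when $k\ge3$.

The examples in (b) and (c) have $D=0$ and can be scaled arbitrarily. Theorems 1–4 therefore give every entry of Table I. They are proved in the Appendix.

### B. Security Analysis

*Theorem 5:* Let $\alpha<1/2$. Algorithm 1 accepts every honest upload. Its output differs from the honest mean by at most

$$13\,\alpha\cdot eps\quad\text{if } m'>f,\qquad\qquad (4f+5)\,\alpha\cdot eps\quad\text{in general.}$$

*Proof:* Put $\rho=K(\alpha)D$, so that $2\rho\le eps$ and $D\le eps$. The honest points are pairwise within $eps$. They are therefore core points of one cluster, which is the largest because $h>1/2$.

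Suppose that every member of this cluster lies within $N\cdot eps$ of an honest point. We may always take $N=f$, since a shortest chain to an honest point visits only malicious points before it ends. If $m'>f$, every core point has an honest point within $eps$, and we may take $N=2$.

By Theorem 3, an accepted malicious upload has

$$\delta_l\le 4(N\cdot eps+2\rho)\le4(N+1)\,eps .$$

It is thus within $(4N+5)\,eps$ of the honest mean. Malicious uploads make up at most a fraction $\alpha$ of the accepted ones, and the bounds follow. □

**The choice of $m'$:** The factor $f$ cannot be avoided for $m'=2$, the value used in [1]. Let all honest clients upload $0$, and let the malicious clients upload $j\cdot eps\cdot e_1$ for $j=1,\dots,f$. The exact picture has zero stress, every upload is accepted, and the error is $\frac{f+1}2\alpha\cdot eps$.

**The choice of $eps$:** Suppose that the honest clients clip their gradients to norm $C$, take a step of size $\eta$ from a common model, and add fresh $\mathcal N(0,\sigma^2I_p)$ noise. Gaussian concentration and a union bound show that, with probability at least $1-\beta$, we may take

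$$D=2\eta C+\sqrt2\,\sigma\Big(\sqrt p+\sqrt{2\ln(n^2/\beta)}\Big).$$

The radius $2K(\alpha)D$ is then an affine function of $\sigma$. This is the form chosen heuristically in [1], now with explicit sufficient coefficients. The resulting error bound grows like $\sigma\sqrt p$, so it does not match the best known robust aggregators [18].

## VII. Conclusion

The two design choices of DPAD, a planar picture and an honest majority, fit together exactly when the picture is a local minimum of raw stress. The guarantee fails on the line, at stationary points that are not local minima, and for classical MDS. We have not shown that any particular solver reaches a local minimum. However, the server can test the two conditions that our proofs use (see the remark after Lemma 2).

The constant in Theorem 2 is probably far from optimal. Its true growth as $\alpha\uparrow1/2$, the case $\alpha=1/2$ itself, and the exact breakdown point for $k\ge3$ remain open.

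## Appendix

### A. Additional Notations

The *mass* of a set of clients is its size divided by $n$. A bar denotes the average over all clients. When $\delta_{il}>0$ and $d_{il}>0$, put

$$u_{il}=\frac{y_i-y_l}{d_{il}},\qquad \Pi_{il}=I-u_{il}u_{il}^{\top},\qquad s_{il}=\frac{\delta_{il}}{d_{il}} .$$

When $\delta_{il}=0$, put $s_{il}=0$ and omit the corresponding terms from sums.

For a cutoff $T\ge0$ and $i\in H$, define

$$M_T=\{l\in M:\delta_l>T\},\qquad P_i^T=\frac1n\sum_{l\in M_T}\frac{\delta_l}{d_{il}} .$$

Write $\mathfrak m(P,P')=2PP'/(P+P')$ for the harmonic mean, with $\mathfrak m(0,0)=0$.

### B. Key Lemmas

*Lemma 1:* At a local minimum, $d_{il}>0$ whenever $\delta_{il}>0$. Moreover,

$$y_i-\bar y=\frac1n\sum_l\delta_{il}u_{il}\qquad\text{for all }i, \tag{1}$$

and, for all $V_1,\dots,V_n\in\mathbb R^k$,

$$\mathcal H(V):=\frac1n\sum_i\|V_i-\bar V\|^2-\frac1{n^2}\sum_{i<l}s_{il}\|\Pi_{il}(V_i-V_l)\|^2\ \ge\ 0. \tag{2}$$

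If $k\ge2$, then

$$\frac1n\sum_l s_{il}\le\kappa\quad\text{for all } i,\qquad\qquad \frac1{|H|}\sum_{i\in H}P^0_i\le\kappa\alpha . \tag{3}$$

*Proof:* Up to an additive constant,

$$S(y)=\frac1n\sum_i\|y_i-\bar y\|^2-\frac2{n^2}\sum_{i<l}\delta_{il}d_{il}.$$

The first claim is due to de Leeuw [11], and we recall the argument. Each $d_{il}$ is convex in $y$. If $d_{il}=0<\delta_{il}$ and $V_i\ne V_l$, then

$$S(y+\tau V)+S(y-\tau V)-2S(y)\le O(\tau^2)-c|\tau|$$

for some $c>0$. This contradicts local minimality.

Hence $S$ is smooth near $y$. Its gradient vanishes exactly when (1) holds, and $\mathcal H(V)$ is the coefficient of $\tau^2$ in $S(y+\tau V)$. This gives (1) and (2).

Now let $A_1,\dots,A_n$ be $k\times k$ matrices. Apply (2) to $V_i=A_ie_j$ and sum over $j$. We obtain

$$\frac1{n^2}\sum_{i<l}s_{il}\|\Pi_{il}(A_i-A_l)\|_F^2\le\frac1n\sum_i\|A_i-\bar A\|_F^2 . \tag{4}$$

Take $A_i=I$ on a set $B$ of mass $\mu$, and $A_i=0$ elsewhere. Then (4) reads

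$$\frac1{n^2}\sum_{i\in B,\,l\notin B}s_{il}\le\kappa\mu(1-\mu).$$

The choices $B=\{i\}$ and $B=H$ give (3), because $\delta_l\le\delta_{il}$ for $i\in H$. □

*Lemma 2:* At a local minimum, for all $i,j\in H$ and $T\ge0$,

$$d_{ij}\,\big(1-\mathfrak m(P_i^T,P_j^T)\big)\le2D+2\alpha T .$$

*Proof:* In (1), for $i\in H$, replace $\delta_{il}$ by $\delta_l$ when $l\in M_T$, and by $0$ otherwise. Each coefficient changes by at most $D$, except that those with $l\in M\setminus M_T$ change by at most $D+T$. So the right side changes by at most $D+\alpha T$. Subtracting the equations for $i$ and $j$ gives

$$d_{ij}\le\frac1n\sum_{l\in M_T}\delta_l\|u_{il}-u_{jl}\|+2D+2\alpha T .$$

The Dunkl–Williams inequality [19] states that

$$\|u_{il}-u_{jl}\|\le\frac{2d_{ij}}{d_{il}+d_{jl}} .$$

It follows from $d_{ij}^2=(d_{il}-d_{jl})^2+d_{il}d_{jl}\|u_{il}-u_{jl}\|^2$ and $\|u_{il}-u_{jl}\|\le2$. For every $\lambda\in[0,1]$, the Cauchy–Schwarz inequality gives

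$$\frac1{d_{il}+d_{jl}}\le\frac{\lambda^2}{d_{il}}+\frac{(1-\lambda)^2}{d_{jl}} .$$

The sum is therefore at most $2d_{ij}\big(\lambda^2P_i^T+(1-\lambda)^2P_j^T\big)$. The minimum of this expression over $\lambda$ is $d_{ij}\,\mathfrak m(P_i^T,P_j^T)$. □

*Remark:* The proofs of Theorems 1–3 use local minimality only through the first claim of Lemma 1 and through (1) and (2). These involve neither $H$ nor $M$. The server can check them with one gradient evaluation and one eigenvalue computation.

### C. Proof of Theorem 1

By (3), some $o\in H$ has $P_o^0\le\kappa\alpha$, and every $i\in H$ has $P_i^0\le\kappa$. The harmonic mean is increasing in each argument, so

$$\mathfrak m(P_o^0,P_i^0)\le\frac{2\kappa\alpha}{1+\alpha}<1 .$$

Lemma 2 with $T=0$ gives the stated bound. □

### D. Proof of Theorem 2

We may assume $\alpha>0$, since Theorem 1 covers $\alpha=0$. We may also assume $D>0$, since $D$ is only an upper bound and can be sent to zero afterwards.

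The idea is that decoys see a tight honest group from a single direction. The Hessian is then anisotropic, and we exploit this with a test motion adapted to each decoy.

*Step 1: Most honest points are close together.* Let $o\in H$ minimize $P_i^0$, and put $r_0=2D/\gamma$. Let $G=\{i\in H:d_{io}\le r_0\}$.

For $i\in H\setminus G$, Lemma 2 gives $\mathfrak m(P_o^0,P_i^0)>1-\gamma$. Hence

$$\tfrac12(P_j^0+P_i^0)>1-\gamma\qquad\text{for every }j\in H,$$

including $j=i$. Suppose that $|G|\le|H|/2$. Pair each member of $G$ with a distinct member of $H\setminus G$. It follows that the average of $P^0$ over $H$ exceeds $1-\gamma>2\alpha$, contrary to (3). So $G$ has mass greater than $h/2>1/4$, which proves the claim about half of the honest clients.

For $l\in M$, the first bound in (3) now gives $\frac14\,\delta_l/(d_{lo}+r_0)\le2$. That is,

$$d_{lo}\ge\delta_l/8-r_0 . \tag{5}$$

*Step 2: Choice of a scale.* Put $r_j=r_0(17/\gamma^2)^j$ and $N=\lceil2/\gamma\rceil$. Suppose, for a contradiction, that some honest point has $d_{io}>r_N$.

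For some $0\le j<N$, the shell $\{i\in H:r_j<d_{io}\le r_{j+1}\}$ has mass at most $\gamma h/2$. Fix this $j$, and put

$$F=\{i\in H:d_{io}>r_{j+1}\},\qquad T=16r_j/\gamma .$$

Let $a^2$ be the mass of $H\setminus F$ and $b^2$ the mass of $F$, with $a,b>0$. Then $a^2+b^2=h$ and $a^2>h/2>b^2$. The honest points within $r_j$ of $y_o$ have mass at least $(1-\gamma)a^2$.

Since $r_{j+1}\ge(2D+T)/\gamma$ and $2\alpha<1$, Lemma 2 gives $\mathfrak m(P_o^T,P_i^T)>1-\gamma$ for all $i\in F$. Write $P=P_o^T$ and $P'=\min_{i\in F}P_i^T$. Both are positive, and

$$\frac1P+\frac1{P'}<\frac2{1-\gamma}. \tag{6}$$

By (5), every $l\in M_T$ also satisfies

$$d_{lo}\ge r_j/\gamma. \tag{7}$$

*Step 3: The test motion.* Define

$$q=\frac{a-b}{2\alpha},\qquad X=\frac1{2a}+\frac{a+b}{2\alpha},\qquad Y=\frac1{2b}+\frac{a+b}{2\alpha}.$$

Then $X,Y\ge q\ge0$. Using $a^2+b^2=1-\alpha$, we obtain

$$a(X+q)+b(Y-q)=1+\frac h\alpha=\frac1\alpha \tag{8}$$

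and

$$\begin{aligned}
&2\alpha q^2+2\alpha(a^2X^2+b^2Y^2)+2a^2b^2(X-Y)^2\\
&\qquad=\alpha+\frac{1+\alpha}{2\alpha}\big[(a-b)^2+(a+b)^2\big]=\frac1\alpha .
\end{aligned} \tag{9}$$

For $l\in M_T$, let $R_l=2\Pi_{ol}-I$. This is a reflection of the plane, so it has trace zero and $\|R_l\|_F^2=2$. We apply (4) to the matrices

$$A_i=\begin{cases}-XI,& i\in H\setminus F,\\ -YI,& i\in F,\\ qR_i,& i\in M_T,\\ 0,& i\in M\setminus M_T.\end{cases}$$

Scalar matrices and traceless matrices are orthogonal in the Frobenius inner product, so their variances add. The scalar parts contribute $2\alpha(a^2X^2+b^2Y^2)+2a^2b^2(X-Y)^2$. The traceless parts contribute at most $2\alpha q^2$. By (9), the right side of (4) is at most $1/\alpha$.

*Step 4: A lower bound on the left side of (4).* We keep only the pairs with $i\in H$ and $l\in M_T$. In the plane, $\Pi_{il}=\nu_{il}\nu_{il}^\top$, where $\nu_{il}$ is a unit normal to $u_{il}$.

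First let $d_{io}\le r_j$. By (7), the angle between $u_{il}$ and $u_{ol}$ has sine at most $\gamma$, and $d_{il}\le(1+\gamma)d_{ol}$. The symmetric matrix $XI+qR_l$ has eigenvector $\nu_{ol}$ with eigenvalue $X+q$. Therefore

$$\begin{aligned}
s_{il}\|\Pi_{il}(XI+qR_l)\|_F^2&\ge\frac{\delta_l}{(1+\gamma)d_{ol}}\,(1-\gamma^2)(X+q)^2\\
&=(1-\gamma)(X+q)^2\,\frac{\delta_l}{d_{ol}} .
\end{aligned}$$

Next let $i\in F$. Both eigenvalues of $YI+qR_l$ are at least $Y-q\ge0$. So the corresponding term is at least $(Y-q)^2\delta_l/d_{il}$.

We sum these bounds and then apply the Cauchy–Schwarz inequality, (8) and (6):

$$\begin{aligned}
\frac1\alpha&\ge(1-\gamma)^2\big[a^2P(X+q)^2+b^2P'(Y-q)^2\big]\\
&\ge(1-\gamma)^2\,\frac{\big[a(X+q)+b(Y-q)\big]^2}{1/P+1/P'}\ >\ \frac{(1-\gamma)^3}{2\alpha^2}.
\end{aligned}$$

Hence $2\alpha>(1-\gamma)^3\ge1-3\gamma=2\alpha$, a contradiction. Every honest point therefore lies within $r_N$ of $y_o$. □

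### E. Proof of Theorem 3

The claim is trivial if $\delta_l=0$. Otherwise, every $i\in H$ has $s_{il}\ge\delta_l/(d_{lo}+\rho)$. The first bound in (3), applied to $l$, gives $h\,\delta_l/(d_{lo}+\rho)\le\kappa$. □

### F. Proof of Theorem 4

**(a)** Divide the empirical covariance matrix by $\Lambda^2$. As $\Lambda\to\infty$, it converges to

$$\tfrac1n\big(e_1e_1^\top+e_2e_2^\top\big)-\tfrac1{n^2}(e_1+e_2)(e_1+e_2)^\top .$$

Since $n>2$, this limit has rank two and range $\operatorname{span}(e_1,e_2)$. The projection onto the top two principal components therefore converges to the projection onto this plane, which annihilates $Le_3$.

**(b)** Place the malicious clients at $0$ and the two honest halves at $\pm\alpha Le_1$. Then (1) holds for every client. When $k=1$, every $\Pi_{il}$ vanishes, and near this picture $S$ is a convex quadratic. The picture is then a local minimum.

**(c)** *Stationarity.* For each sign, the vectors $z_j-c_\pm$, $j=1,\dots,k$, form an orthonormal basis. Indeed, $z_j-c_-=e_j$, and the other family is its mirror image in $\mathbf 1^\perp$. Consequently:

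- $s_{il}=1/\alpha$ between an honest client and a malicious client;
- $s_{il}=t$ between different malicious groups;
- $s_{il}=0$ for all other pairs.

We have $\bar y=0$ and $\delta_{il}u_{il}=s_{il}(y_i-y_l)$. At $c_\pm$, the right side of (1) is $\alpha\cdot\alpha^{-1}c_\pm=c_\pm$. At $z_j$, it is $(h/\alpha+t\alpha)z_j=z_j$. So (1) holds.

The stress is smooth near the split picture and invariant under rigid motions. It therefore suffices to show that $\mathcal H\ge0$, with equality only for infinitesimal rigid motions.

The picture has $k+2$ classes of coincident points, and $\mathcal H$ is invariant under permutations within classes. So we may treat separately the fields $V$ that sum to zero on each class and the fields that are constant on each class.

*Fields with zero class sums.* For these fields, $\mathcal H(V)=\frac1n\sum_iV_i^\top Q_iV_i$, where

$$Q_i=\Big(1-\frac1n\sum_ls_{il}\Big)I+\frac1n\sum_ls_{il}u_{il}u_{il}^\top .$$

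For an honest client, $Q_i=I/k$. For a malicious client, $\frac1n\sum_ls_{il}=1-t\alpha/k<1$. So every $Q_i$ is positive definite.

*Fields constant on classes.* Denote the values by $V_\pm$ and $V_1,\dots,V_k$. After a translation, we may assume $\sum_jV_j=0$. Put

$$w=\tfrac12(V_++V_-),\qquad \epsilon_j^\pm=\langle V_j-V_\pm,\,z_j-c_\pm\rangle,\qquad \zeta_{jj'}=\langle V_j-V_{j'},\,z_j-z_{j'}\rangle .$$

Substituting $\Pi_{il}=I-u_{il}u_{il}^\top$ in (2) gives

$$\mathcal H(V)=\frac1{n^2}\sum_{i<l}(1-s_{il})\|V_i-V_l\|^2+E,$$

where the sum is over pairs of clients and

$$E=\frac h{2k}\sum_{j,\pm}(\epsilon_j^\pm)^2+\frac{\alpha-h}{2k^2}\sum_{j<j'}\zeta_{jj'}^2 .$$

Let $v_H$ and $v_M$ be the variances of $V$ within $H$ and within $M$. Since $\alpha^2(1-t)=h^2$ and $h\alpha(1-1/\alpha)=-h^2$, the sum over pairs equals

$$h^2v_H+h^2v_M-h^2\big(v_H+v_M+\|w\|^2\big)=-h^2\|w\|^2 .$$

It remains to compare $\|w\|^2$ with $E$. Expand $V_\pm$ in the basis $(z_j-c_\pm)_j$ and average over the two signs. This gives

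$$w=\sum_j\langle V_j,z_j\rangle z_j-\frac12\sum_{j,\pm}\epsilon_j^\pm(z_j-c_\pm).$$

We also have

$$\sum_{j'}\zeta_{jj'}=k\langle V_j,z_j\rangle+\sum_{j'}\langle V_{j'},z_{j'}\rangle,\qquad \sum_jz_j=0 .$$

So the first sum in the formula for $w$ equals $\frac1k\sum_{j<j'}\zeta_{jj'}(z_j+z_{j'})$.

For every unit vector $x$,

$$\sum_{j,\pm}\langle z_j-c_\pm,x\rangle^2=2,\qquad \sum_{j<j'}\langle z_j+z_{j'},x\rangle^2=(k-2)\sum_j\langle z_j,x\rangle^2\le k-2 .$$

The Cauchy–Schwarz inequality now yields

$$\|w\|^2\le\Big(\frac kh+\frac{2(k-2)}{\alpha-h}\Big)E .$$

Since $\alpha-h=1-2h$, we conclude that

$$\mathcal H(V)=E-h^2\|w\|^2\ \ge\ \frac{4h^2-(k+2)h+1}{1-2h}\,E .$$

The coefficient is positive by hypothesis.

Finally, suppose that $E=0$. Then all $\zeta_{jj'}$ vanish, so $V$ is an infinitesimal rigid motion on the simplex $z_1,\dots,z_k$. After subtracting this motion, the equations $\epsilon_j^\pm=0$ force $V_\pm=0$. Hence the split picture is a local minimum. □
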